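# Naive Bayes Is the Worst Case for Test Set Overuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that make similar predictions can share a test set for longer than the union bound suggests. The strongest guarantees of this kind assume a Naive Bayes structure: every example is either easy for all models, or hard, in which case the models err on it independently. We ask how much of the guarantee depends on this assumption, and find that very little does. Among all collections of models with a given error rate and pairwise similarity, Naive Bayes is essentially the most likely to report an optimistic test error. For random search this holds exactly, at every sample size and for any number of models. For a fixed list it holds up to the optimal factor $e/(e-1)$. We deduce the worst-case number of testable models up to a constant factor, which tends to one for small tolerances. With the parameters previously used for ImageNet, pairwise similarity alone certifies $2\cdot10^7$ models, up from about $10^6$.

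## 1 Introduction

A test set is typically used to evaluate many models, and the best score among them is optimistic. How optimistic depends on how the mistakes of the models are related. Mania, Miller, Schmidt, Hardt, and Recht [14] observed that image classifiers agree far more often than their accuracies require, and turned this observation into two guarantees. The first uses pairwise similarities and allows about $10^6$ models on ImageNet. The second allows about $10^8$, under a *Naive Bayes assumption* on the joint law of all the mistakes.

The two guarantees need very different evidence. Pairwise similarity is easy to measure. The Naive Bayes assumption constrains interactions of every order, and real models are known to violate it. Mania et al. suggested that the violations seen on ImageNet are likely to be favorable. Arora and Zhang [1] later singled out the assumption as difficult to verify.

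This raises an extremal question. *Given only the error rates and the pairwise similarities, which collection of models overfits the most?* We show that the answer is essentially the Naive Bayes collection itself. The calculation made under the assumption is therefore a worst-case calculation.

### 1.1 Our contributions

Our main result is a comparison inequality between any collection of classifiers and its Naive Bayes counterpart. It assumes only second moments and has no error term. It has three consequences.

- **The probability of overfitting.** For models sampled independently from a pool of similar models, the probability of an optimistic test error is at most its Naive Bayes value. For a fixed list it is at most $e/(e-1)$ times that value, and this constant cannot be improved.
- **The number of testable models.** We determine the worst-case number, which is exponential in the test set size, up to a constant factor. Its exponent is strictly larger than that of the refined union bound of [14]. For large test sets and small tolerances, its ratio to the Naive Bayes number tends to one.
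- **The direction of the error.** For *pessimistic* test errors the extremal collection is the mirror image of Naive Bayes. As a result, the two-sided Naive Bayes number overstates the worst case exponentially, and we give the correct exponent.

### 1.2 Related work

The closest work is [14], which introduced the Naive Bayes assumption and computed the overfitting probability under it. Møllersen and Holsbø [15] study the best test accuracy under specified models of dependence. Painsky [16] uses pairwise disagreement to build confidence sets for the best model. Viakhirev, Borodin, and Mkrtchian [18] give sharp bounds on the expected optimism from the variances of the aggregate scores. At a fixed variance per model, their bounds grow as the square root of the number of models.

Our inequality is a binary analogue of the Gaussian comparisons of Slepian [17] and Kahane [11]. Gaussian comparisons can be transferred to sums by high-dimensional central limit theorems [4], but the error terms are vacuous for exponentially many models. Blanchard, Cohen, and Kontorovich [3] show that covariances do not even determine whether a binomial process converges uniformly. Comparison with fully *independent* events, with constant $e/(e-1)$, is known; see the proposition attributed to Pinelis in [12]. That is the case $w=1$ of (5) below, in which similarity gives no benefit.

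Several of our tools are classical. Two-point laws are extremal under two moment constraints [7], and Bentkus [2] iterates such facts along scalar martingales. Comets and Vargas [6] and Junk [10] compare partition functions of directed polymers in a related spirit. Our counterexample is the standard construction of pairwise independent variables [9]. The expansion in Theorem 7 has the form familiar from lossy compression [13]. The new step is that, for binary losses, one test point changes any monotone score of the whole collection by a nonnegative *linear* combination of losses. Pairwise information therefore suffices at every step.

## 2 Problem setup

The test set consists of i.i.d. examples $z_1,\dots,z_n$. We identify a classifier with its query $q$, where $q(z)=1$ if it errs on $z$ and $q(z)=0$ otherwise. Let $\mathcal F=(q_1,\dots,q_k)$ be chosen independently of the test set. Write $p_i=\mathbb E q_i>0$ for the population errors and $T_i=\sum_j q_i(z_j)$ for the numbers of test mistakes.

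Given integer thresholds $m_i$, we say that model $i$ *overfits* if $T_i\le m_i$. The main example is $m_i=\lfloor n(p_i-\varepsilon)\rfloor$. The *similarity* of two queries is $\mathbb P(q_i(z)=q_j(z))$.

**Definition 1.** For $w\in(0,1]$, the collection $\mathcal F$ is *$w$-aligned* if $\mathbb EY^2\ge(\mathbb EY)^2/w$ for every $Y=\sum_i a_iq_i(z)$ with all $a_i\ge0$.

This is a condition on pairs of models, and the ratio in it is that of the Chung–Erdős inequality [5]. Every collection is $1$-aligned. Taking $Y=q_i$ shows that $x_i:=p_i/w\le1$.

The *Naive Bayes counterpart* of a $w$-aligned collection is $(X_1W,\dots,X_kW)$, where $W\sim\mathrm{Ber}(w)$ and $X_i\sim\mathrm{Ber}(x_i)$ are independent. Examples with $W=1$ are called hard. Let
$$B\sim\mathrm{Bin}(n,w),\qquad \pi_i(b)=\mathbb P(\mathrm{Bin}(b,x_i)\le m_i).$$
Conditioning on the number of hard test examples shows that some model of the counterpart overfits with probability
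$$P_{\rm NB}=1-\mathbb E\prod_{i=1}^k\bigl(1-\pi_i(B)\bigr).\tag{1}$$

**Proposition 2.** The collection $\mathcal F$ is $w$-aligned in each of the following cases.

1. $\mathbb E[q_iq_j]\ge p_ip_j/w$ for all $i,j$.
2. All error rates equal $p$, all similarities are at least $\eta=1-2v$ with $v\le p(1-p)$, and $w=p^2/(p-v)$.
3. All error rates equal $p$, the average similarity of $q_i$ to $q_1,\dots,q_k$ is $1-2v_i$ with $v_i<p$, and $w=\min\{1,\ p^2(p-\bar v)/(p-\max_i v_i)^2\}$. Here $\bar v$ is the mean of the $v_i$.

*Proof.* For case 1, expand $\mathbb EY^2$. Two queries with error $p$ and similarity $1-2v$ satisfy $\mathbb E[q_iq_j]=p-v$, which gives case 2. For case 3, let $\bar q=\frac1k\sum_iq_i$. Then $\mathbb E\bar q^2=p-\bar v$ and $\mathbb E[Y\bar q]\ge(p-\max_iv_i)\,\mathbb EY/p$. Apply Cauchy–Schwarz. ∎

In case 2, the counterpart has error $p$ and similarity exactly $\eta$, so it is the collection assumed in [14]. Case 3 shows that the *mean* similarity can be used in place of the minimum when all models have the same average similarity.

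## 3 Comparison with Naive Bayes

Call a continuously differentiable function $\Psi:\mathbb R\to\mathbb R$ *admissible* if $\Psi'$ is nondecreasing and concave. Examples are $e^{-y}$ and $(1-y/a)_+^M$ for $a>0$ and $M\ge2$.

**Theorem 3.** Let $\mathcal F$ be $w$-aligned, let $h_1,\dots,h_k:\mathbb Z_{\ge0}\to\mathbb R$ be nonincreasing, and let $\Psi$ be admissible. Put $\bar h_i(b)=\mathbb E\,h_i(\mathrm{Bin}(b,x_i))$. Then, for every $n$,
$$\mathbb E\,\Psi\Bigl(\sum_i h_i(T_i)\Bigr)\ \ge\ \mathbb E\,\Psi\Bigl(\sum_i\bar h_i(B)\Bigr).\tag{2}$$

The proof replaces the test examples one at a time, using the following classical fact. Both proofs are in Appendix A.

**Lemma 4.** Let $Y\ge0$ be bounded, with $\mathbb EY=wy$ and $\mathbb EY^2\ge wy^2$. If $f$ is continuously differentiable and $f'$ is nondecreasing and convex, then $\mathbb Ef(Y)\ge(1-w)f(0)+wf(y)$.

Different choices of $\Psi$ give different overfitting bounds.

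**Corollary 5.** Let $\mathcal F$ be $w$-aligned.

*Random search.* Draw $\ell$ models i.i.d. from any distribution $\nu$ on $\mathcal F$, independently of the test set. Then
$$\mathbb P(\text{some drawn model overfits})\le1-\mathbb E\Bigl(1-\sum_i\nu_i\pi_i(B)\Bigr)^{\ell}.\tag{3}$$

*Fixed list.* The probability $P$ that some model in $\mathcal F$ overfits satisfies
$$P\le1-\mathbb E\Bigl(1-\sum_i\pi_i(B)\Bigr)_+^2,\tag{4}$$
$$P\le\frac e{e-1}\,P_{\rm NB}.\tag{5}$$

*Proof.* For $\ell=1$, (3) is an equality. For $\ell\ge2$, take $h_i(s)=\nu_i\mathbf 1\{s\le m_i\}$ and $\Psi(y)=(1-y)_+^\ell$. The left side of (2) is then the probability that no drawn model overfits.

Next take $h_i(s)=\mathbf 1\{s\le m_i\}$, so that $N=\sum_ih_i(T_i)$ counts the models that overfit. Since $\mathbf 1\{N=0\}=(1-N)_+^2$, we obtain (4). With $\Psi(y)=e^{-y}$ we obtain
$$(1-e^{-1})P\le1-\mathbb Ee^{-N}\le1-\mathbb Ee^{-\sum_i\pi_i(B)}\le P_{\rm NB}.\qquad∎$$

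When the error rates and thresholds are equal, the right side of (3) is exactly (1) for $\ell$ models. Since the threshold is arbitrary, the lowest test error found by random search stochastically dominates the lowest test error of $\ell$ Naive Bayes models. Equality is approached by sampling from a large Naive Bayes pool.

The hypothesis and the constant in Corollary 5 are both best possible.

**Proposition 6.**

1. Let $\max_ip_i\le w\le1$. If (3) holds for $n=1$, $\ell=2$, $m_i=0$, and every $\nu$, then $\mathcal F$ is $w$-aligned.
2. For every $n\ge1$ and $w$, some $w$-aligned list has $P>P_{\rm NB}$, although its error rates and similarities equal those of its counterpart. No constant smaller than $e/(e-1)$ makes (5) true in general.

Thus domination by Naive Bayes for one test example and two draws implies domination for all test sets and all numbers of draws.

## 4 The number of testable models

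Fix an error rate $p$, a similarity $\eta=1-2v$ with $0<v<p(1-p)$, a tolerance $\varepsilon\in(0,p)$, and $\delta\in(0,1)$. The upper bound on $v$ says that the models agree more often than independent ones. Set $w=p^2/(p-v)$ and $m_i=m=\lfloor n(p-\varepsilon)\rfloor$.

A *$(p,\eta)$-list* is a list of models with error $p$ and pairwise similarities at least $\eta$. Let $K$ be the largest $k$ such that **every** $(p,\eta)$-list of length $k$ has $P\le\delta$. Let $K_{\rm NB}$ be the largest $k$ with $P_{\rm NB}\le\delta$. Clearly $K\le K_{\rm NB}$.

For $a>\max\{v,\varepsilon\}$, define $a^*$ by $1/a+1/a^*=1/v$, and put
$$I(a)=(a^*+\varepsilon)\log\Bigl(1+\frac\varepsilon{a^*}\Bigr)+(a-\varepsilon)\log\Bigl(1-\frac\varepsilon a\Bigr).$$
Note that $p^*=w-p$. Let $\beta=\log(1+\varepsilon/p^*)$, let $z_\delta$ be the upper $\delta$-quantile of the standard normal law, and let $\gamma$ be Euler's constant.

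**Theorem 7.** As $n\to\infty$,
$$\log K=nI(p)-z_\delta\,\beta\sqrt{nw(1-w)}+\tfrac12\log n+O(1).\tag{6}$$
Moreover,
$$\liminf_{n\to\infty}\frac K{K_{\rm NB}}\ge e^{\gamma-3/2-\beta}>\frac{0.397}{1+\varepsilon/p^*},\tag{7}$$
$$\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac K{K_{\rm NB}}=1.\tag{8}$$

Statements (6) and (7) come from (4). For (8), we apply Theorem 3 to all but a bounded number of test examples, and Slepian's inequality to the rest. The proofs for this section are in Appendix B.

The refined union bound of [14] compares every model with the first one. Its one-sided form, for a list with equal similarities, is
$$P\le\min_{m'}\bigl\{\mathbb P(T_1\le m')+(k-1)\,\mathbb P(T_1>m',\,T_2\le m)\bigr\},\tag{9}$$
where $m'\ge m$. We show that for $\delta<1/2$ it certifies at most $e^{nI_1+o(n)}$ models, with $I_1<I(p)$. As $\varepsilon\to0$, the ratio $I(p)/I_1$ tends to $1+c$, where $c=1-v/(p(1-p))$ is the correlation between two losses. Highly similar models thus have nearly twice the exponent that (9) detects.

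The leading term $I(p)\sim\varepsilon^2/(1-\eta)$ can also be obtained by centering the models with Jung's theorem and applying Bernstein's inequality. At fixed $\varepsilon$, that route still loses a factor exponential in $n$.

Now define $K^\pm$ and $K^\pm_{\rm NB}$ in the same way for the two-sided event $\max_i|T_i/n-p|\ge\varepsilon$. Pessimistic errors are handled by applying our results to the queries $1-q_i$. In the extremal collection for this direction, some examples are misclassified by *every* model, and mistakes are independent elsewhere.

**Corollary 8.** If $p<1/2$ and $\varepsilon<\min\{p,p^*\}$, then
$$\lim_{n\to\infty}\frac{\log K^\pm}n=I(1-p)<\min\{I(p),I(p^*)\}\le\liminf_{n\to\infty}\frac{\log K^\pm_{\rm NB}}n.$$

A two-sided guarantee from pairwise similarity must therefore account for the mirrored collection.

## 5 Numerical results

We use the idealized ImageNet parameters of [14]: $n=50{,}000$, $p=0.244$, $\eta=0.85$, $\varepsilon=0.01$, and $\delta=0.05$. We also use its two-sided error event. We apply (4) to the queries $q_i$, with $w\approx0.352$, and to the queries $1-q_i$, with $w\approx0.839$. Appendix C shows that for $k=2\cdot10^7$ the two bounds sum to less than $0.048$.

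| Bound | Assumption on dependence | Testable models |
|---|---|---|
| Union bound [14] | none | $257{,}397$ |
| Similarity union bound [14] | pairwise similarity | about $10^6$ |
| **Corollary 5** | **pairwise similarity** | **at least $2\cdot10^7$** |
| Naive Bayes calculation [14] | full joint law | about $10^8$ |

No bound based on pairwise similarity can exceed the last row. The gap to that ceiling shrinks from a factor of about one hundred to a factor of about five.

## 6 Conclusions and future work

We have shown that the Naive Bayes structure is essentially the least favorable one for optimistic test errors. Once pairwise similarities are fixed, higher-order dependence cannot increase overfitting under random search, and it can increase it only by a bounded factor for a fixed list.

Our results concern models chosen non-adaptively, and they take the population similarities as given. We have not determined the exact asymptotic value of $K/K_{\rm NB}$ at a fixed tolerance. It would also be useful to find the extremal collection when agreement among triples is known, since that information could certify more models than Naive Bayes does.

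## A Proofs for Section 3

**Proof of Lemma 4.** If $y=0$, then $Y=0$ almost surely. Otherwise, write $f(t)=f(0)+t\sigma(t)$, where $\sigma(t)=\int_0^1f'(st)\,ds$ is nondecreasing and convex. Jensen's inequality for the size-biased law of $Y$ gives
$$\mathbb E[Y\sigma(Y)]\ge\mathbb EY\cdot\sigma\bigl(\mathbb EY^2/\mathbb EY\bigr)\ge wy\,\sigma(y)=w\bigl(f(y)-f(0)\bigr).\qquad∎$$

**Proof of Theorem 3.** Let $V_n(h)$ denote the left side of (2). Define
$$(Ah)_i(s)=(1-x_i)h_i(s)+x_ih_i(s+1).$$
These functions are again nonincreasing.

Condition on the first $n-1$ examples, and let $s_i$ be the number of mistakes of model $i$ on them. Put $Z=\sum_ih_i(s_i)$ and $a_i=h_i(s_i)-h_i(s_i+1)\ge0$. Because the losses are binary,
$$\sum_ih_i(T_i)=Z-Y,\qquad Y=\sum_ia_iq_i(z_n).$$
Let $y=\sum_ia_ix_i$. Conditionally, $\mathbb EY=wy$, and alignment gives $\mathbb EY^2\ge wy^2$. Also $Z-y=\sum_i(Ah)_i(s_i)$.

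The function $f(t)=\Psi(Z-t)$ has a nondecreasing convex derivative. Applying Lemma 4 and removing the conditioning, we get
$$V_n(h)\ge(1-w)V_{n-1}(h)+wV_{n-1}(Ah).$$
By induction, $V_n(h)\ge\mathbb E\,V_0(A^Bh)$. Since $(A^bh)_i(0)=\bar h_i(b)$, this is (2). ∎

**Proof of Proposition 6.** In part 1, inequality (3) reads $\mathbb E(\sum_i\nu_iq_i)^2\ge w(\sum_i\nu_ix_i)^2$. By homogeneity this is Definition 1.

For part 2, take a prime $Q$ and $d\ge2$. Let $z=(W,u)$, where $W\sim\mathrm{Ber}(w)$ and $u$ is independent and uniform in $\mathbb F_Q^d$. Choose one nonzero vector $a$ on each line through the origin, and set
$$q_a(z)=W\,\mathbf 1\{\langle a,u\rangle\ne0\}.$$
There are $k=\sum_{i<d}Q^i$ models. The linear forms are pairwise independent, so the first two moments are those of Naive Bayes with $x=1-1/Q$. In particular, the list is $w$-aligned.

Set all thresholds to zero. No model overfits exactly when the vectors $u$ of the hard test examples span $\mathbb F_Q^d$. Hence
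$$1-P=\mathbb E\prod_{i=0}^{d-1}(1-Q^{i-B})_+,\qquad 1-P_{\rm NB}=\mathbb E\prod_{i=0}^{d-1}(1-Q^{-B})^{Q^i}.$$
Both products vanish for $B=0$. For $B\ge1$ the second is strictly larger, by Bernoulli's inequality. Thus $P>P_{\rm NB}$.

Finally take $w=1$ and $d=n+1$. Then $P=1$, while $P_{\rm NB}=1-(1-Q^{-n})^k\to1-1/e$ as $Q\to\infty$. ∎

## B Proofs for Section 4

Let $x=p/w$ and $\pi(b)=\mathbb P(\mathrm{Bin}(b,x)\le m)$. Define
$$\rho=e^{-\lambda}=\frac{(p-\varepsilon)p^*}{(p^*+\varepsilon)p}<1.$$
Then $1-x+x\rho=e^{-\beta}$, so $\beta\le\lambda x$ by Jensen's inequality. We also have $wx(1-x)=v$.

### B.1 Local estimates

A *profile* is a bounded, nondecreasing, nonzero function $h$ on $\mathbb Z$ that vanishes on the negative integers. Put
$$\pi_h(b)=\mathbb E\,h(m-\mathrm{Bin}(b,x)),\qquad\langle h\rangle=(1-\rho)\sum_{t\ge0}\rho^th(t).$$
The profile $\mathbf 1\{t\ge0\}$ has $\pi_h=\pi$ and $\langle h\rangle=1$.

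We claim that, uniformly over $|b-nw|\le C\sqrt n$ for any fixed $C$,
$$\frac{\pi_h(b)}{\pi(b)}\to\langle h\rangle,\qquad\frac{\pi(b+1)}{\pi(b)}\to e^{-\beta},\tag{10}$$
$$-\log\pi(b)=nI(p)+\beta(b-nw)+\tfrac12\log n+O(1).\tag{11}$$

Let $g_b$ be the mass function of $\mathrm{Bin}(b,x)$. The ratio
$$\frac{g_b(j-1)}{g_b(j)}=\frac{j(1-x)}{(b-j+1)x}$$
increases in $j$, and tends to $\rho$ at $j=m-t$ for each fixed $t$. Dominated convergence gives $\pi_h(b)/g_b(m)\to\sum_t\rho^th(t)$. Together with $g_{b+1}(m)/g_b(m)=(b+1)(1-x)/(b+1-m)\to e^{-\beta}$, this proves (10).

Stirling's formula gives $-\log g_b(m)=L(m,b)+\frac12\log n+O(1)$, where
$$L(s,b)=s\log\frac s{bx}+(b-s)\log\frac{b-s}{b(1-x)}.$$
The function $L$ is homogeneous of degree one and smooth near $(p-\varepsilon,w)$. At that point $L=I(p)$ and $\partial_bL=\beta$. Taylor expansion proves (11).

Let $b_*$ be the least integer with $F_*:=\mathbb P(B\le b_*)\ge\delta$, and let $f_*=\mathbb P(B=b_*)$. The Berry–Esseen and local limit theorems give
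$$b_*=nw-z_\delta\sqrt{nw(1-w)}+O(1),\qquad f_*\asymp n^{-1/2}.\tag{12}$$
We measure probabilities on the increasing affine scale $\Gamma(t)=\beta(t-F_*)/f_*$. Note that $-\beta<\Gamma(\delta)\le0$.

**Lemma 9.** Suppose $k\pi(b_*)\to u\in(0,\infty)$ along a sequence $n\to\infty$.

1. We have $\log u+\gamma-\beta\le\liminf\Gamma(P_{\rm NB})\le\limsup\Gamma(P_{\rm NB})\le\log u+\gamma$.
2. Fix a profile $h$, integers $r\ge0$ and $M\ge2$, and $\Psi(y)=(1-y/a)_+^M$. Let $B''\sim\mathrm{Bin}(n-r,w)$ and $H_M=\sum_{j\le M}1/j$. Then
$$\limsup\Gamma\bigl(1-\mathbb E\Psi(k\pi_h(B''))\bigr)\le\log u+\log\langle h\rangle+\beta rw+H_M-\log a.$$

*Proof.* We start with part 2. Let $\phi=1-\Psi$. Then
$$\frac{\mathbb E\phi(k\pi_h(B''))-\mathbb P(B''\le b_*)}{f_*}=\sum_j\frac{\mathbb P(B''=b_*+j)}{f_*}\Bigl[\phi(k\pi_h(b_*+j))-\mathbf 1\{j\le0\}\Bigr].$$
The weights are uniformly bounded, and each tends to one. For each fixed $j$, (10) gives $k\pi_h(b_*+j)\to u\langle h\rangle e^{-\beta j}$.

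We have $\phi(y)\le Cy$ and $1-\phi(y)\le C/y$ for $y>0$. By (10), the bracket is therefore $O(e^{-\beta|j|/2})$ for $|j|\le\sqrt n$. Since $\pi_h$ is nonincreasing, all other terms together contribute $O(\sqrt n\,e^{-\beta\sqrt n/2})$. The sum thus converges to
$$\sum_{j\in\mathbb Z}\Bigl[\phi(u\langle h\rangle e^{-\beta j})-\mathbf 1\{j\le0\}\Bigr]=\mathbb E\Bigl\lfloor\frac1\beta\log\frac{u\langle h\rangle}U\Bigr\rfloor,$$
where $U>0$ has distribution function $\phi$.

Here $U/a$ is the minimum of $M$ independent uniform variables, so $-\mathbb E\log U=H_M-\log a$. Writing $B=B''+B'$ with an independent $B'\sim\mathrm{Bin}(r,w)$, we also get
$$\frac{\mathbb P(B''\le b_*)-F_*}{f_*}=\frac{\mathbb P(b_*-B'<B''\le b_*)}{f_*}\to rw.$$
Dropping the floor proves part 2.

For part 1, repeat the argument with $r=0$, $\pi_h=\pi$, and $\phi_k(y)=1-(1-y/k)^k$ on $[0,k]$. These functions satisfy the same bounds uniformly in $k$, and converge locally uniformly to $1-e^{-y}$. So $U$ is exponential and $-\mathbb E\log U=\gamma$. Use $t-1\le\lfloor t\rfloor\le t$. ∎

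### B.2 Proof of (6) and (7)

Apply Lemma 9(1) to $k=\lfloor u/\pi(b_*)\rfloor$, once with small $u$ and once with large $u$. This shows that $K_{\rm NB}\,\pi(b_*)$ is bounded away from zero and infinity. By (11) and (12), $K_{\rm NB}$ satisfies the expansion (6).

Suppose now that $\bar P(k)$ bounds the overfitting probability of every $(p,\eta)$-list of length $k$, and that for some $\Delta\ge0$,
$$\limsup\Gamma(\bar P(k))\le\log u+\gamma+\Delta\quad\text{whenever }k\pi(b_*)\to u\in(0,\infty).\tag{13}$$
We claim that
$$\liminf K/K_{\rm NB}\ge e^{-\Delta-\beta}.\tag{14}$$
Indeed, take $0<\chi<e^{-\Delta-\beta}$ and any subsequence along which $K_{\rm NB}\pi(b_*)$ converges. By (13) and Lemma 9(1), eventually $\bar P(\lfloor\chi K_{\rm NB}\rfloor)<P_{\rm NB}(K_{\rm NB})\le\delta$. Every subsequence contains such a subsequence, so (14) follows.

By Lemma 9(2) with $r=0$, $a=1$, and $M=2$, the bound (4) satisfies (13) with $\Delta=3/2-\gamma$. This proves (7). Since $K\le K_{\rm NB}$, it also proves (6). ∎

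### B.3 Proof of (8)

We construct a bound satisfying (13) with small $\Delta$. Let $T_i'$ count the mistakes of model $i$ on the last $r$ examples. Let $B'\sim\mathrm{Bin}(r,w)$, and define the profiles
$$h_b(t)=\mathbb P(\mathrm{Bin}(b,x)\le t),\qquad h_\circ(t)=\mathbb P(\mathrm{Bin}(r,p)\le t).$$
For a $(p,\eta)$-list of any length and integers $t_i$, put
$$\alpha=\mathbb P(T_i'>t_i\text{ for all }i),\qquad\alpha'=\mathbb E\prod_i\bigl(1-h_{B'}(t_i)\bigr).$$
Thus $\alpha'$ is the value of $\alpha$ for Naive Bayes.

**Lemma 10.** For all $D,\kappa>0$ there is $r_0=r_0(D,\kappa,p,\eta)$ with the following property. If $r\ge r_0$ and $\sum_i\sqrt{h_\circ(t_i)}\le D$, then $\alpha\ge\alpha'-\kappa$.

*Proof.* Let $\xi=\kappa/(2D)$, and delete the models with $h_\circ(t_i)\le\xi^2$. By the union bound, this increases $\alpha$ by at most $\xi D=\kappa/2$. It does not decrease $\alpha'$, and at most $D/\xi$ models remain.

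If the lemma failed, we would therefore have lists of bounded length with $r\to\infty$ and $\alpha<\alpha'-\kappa/2$. Pass to a subsequence along which the length is constant, the covariance matrices converge, and each $(t_i-rp)/\sqrt r$ has a limit $s_i\in[-\infty,\infty]$.

By the multivariate central limit theorem, $\alpha\to\mathbb P(G_i>s_i\ \forall i)$ and $\alpha'\to\mathbb P(G_i'>s_i\ \forall i)$. Here $G$ and $G'$ are centered Gaussian vectors, all variances equal $p(1-p)$, and $\mathbb EG_iG_j\ge\mathbb EG_i'G_j'$. Slepian's inequality [17] states that under these conditions the first limit is at least the second. This is a contradiction. ∎

Fix an integer $M\ge2$ and numbers $R>0$, $\tau\in(0,1)$, and $\zeta>0$. Set
$$r=\lfloor R/\lambda^2\rfloor,\qquad J=\{0\le b\le r:|b-rw|\le\sqrt{r/\tau}\}.$$
As $\varepsilon\to0$, we have $\lambda\to0$ and $r\to\infty$. Chebyshev's inequality gives $\mathbb P(B'\notin J)\le\tau/4$. Define
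$$\tilde h_b=h_b+4Mh_b^2+\zeta\sqrt{h_\circ},\qquad\Psi_1(y)=(1-y/M)_+^M,\qquad\Psi_2(y)=(1-y/\tau)_+^2.$$

**The last $r$ examples.** We claim that for small enough $\varepsilon$, every list and all integers $t_i$ satisfy
$$\alpha\ge(1-\tau)\,\mathbb E\Bigl[\Psi_1\Bigl(\sum_i\tilde h_{B'}(t_i)\Bigr)\Bigm|B'\in J\Bigr]+\tau\,\Psi_2\Bigl(\sum_ih_\circ(t_i)\Bigr).\tag{15}$$

Let $Z=\sum_ih_\circ(t_i)$. If $Z\le\tau$, the right side is at most $1-Z$, and (15) follows from the union bound. If $Z>\tau$, the second term vanishes. We may then assume that $\sum_i\tilde h_b(t_i)<M$ for some $b\in J$, since otherwise the first term vanishes too.

For any such $b$, every $h_b(t_i)$ is below $1/2$. Since $1-y\ge e^{-y-y^2}$ on $[0,1/2]$,
$$\prod_i\bigl(1-h_b(t_i)\bigr)\ge e^{-\sum_i\tilde h_b(t_i)}\ge\max\Bigl\{e^{-M},\ \Psi_1\Bigl(\sum_i\tilde h_b(t_i)\Bigr)\Bigr\}.\tag{16}$$
The product on the left is nondecreasing in $b$. For large $r$, the central limit theorem therefore gives
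$$\alpha'\ge e^{-M}\,\mathbb P\bigl(B'\ge rw+\sqrt{r/\tau}\bigr)\ge c_0,$$
where $c_0>0$ depends only on $M$, $\tau$, and $w$.

Lemma 10, with $D=M/\zeta$ and $\kappa=c_0\tau/2$, now gives $\alpha\ge(1-\tau/2)\alpha'$. By (16), $\alpha'$ is at least $1-\tau/4$ times the conditional expectation in (15). This proves (15).

**The first $n-r$ examples.** Condition on these examples, and let $T_i''$ count the mistakes on them. Apply (15) with $t_i=m-T_i''$, take expectations, and apply Theorem 3 to each term. Every $(p,\eta)$-list of length $k$ then has overfitting probability at most
$$\bar P(k)=1-(1-\tau)\,\mathbb E\bigl[\Psi_1(k\pi_{\tilde h_{B'}}(B''))\bigm|B'\in J\bigr]-\tau\,\mathbb E\,\Psi_2(k\pi_{h_\circ}(B'')),\tag{17}$$
where $B''\sim\mathrm{Bin}(n-r,w)$ is independent of $B'$.

**The profiles.** If $h$ is the distribution function of a nonnegative integer variable $S$, then $\langle h\rangle=\mathbb E\rho^S$. Hence $\langle h_b\rangle=e^{-\beta b}$. For independent $S,S'\sim\mathrm{Bin}(b,x)$,
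$$\langle h_b^2\rangle=\mathbb E\rho^{\max(S,S')}\le(1-x+x\sqrt\rho)^{2b}\le e^{-\beta b}\,e^{-bx(1-x)(1-\sqrt\rho)^2}.$$
The last step uses $(1-x+x\sqrt\rho)^2=e^{-\beta}-x(1-x)(1-\sqrt\rho)^2$. As $\varepsilon\to0$, the final factor tends to $e^{-Rv/4}$ uniformly over $b\in J$.

Hoeffding's inequality gives
$$\sqrt{h_\circ(t)}\le e^{-(rp-t)_+^2/r}\le e^{R-2\lambda(rp-t)_+},$$
so $\rho^t\sqrt{h_\circ(t)}\le e^{R-\lambda rp}\rho^{|t-rp|}$. Summing gives $\langle\sqrt{h_\circ}\rangle\le2e^{R-\lambda rp}$. For $b\in J$ we have $\beta b\le\lambda xb\le\lambda rp+\sqrt{R/\tau}$. Therefore, for small $\varepsilon$ and all $b\in J$,
$$\langle\tilde h_b\rangle\le(1+\theta)e^{-\beta b},\qquad\theta=4Me^{-Rv/5}+2\zeta e^{R+\sqrt{R/\tau}}.$$

Cauchy–Schwarz on the event $B'\notin J$ gives $\beta\,|rw-\mathbb E[B'\mid B'\in J]|\le\sqrt{R\tau}$. Hoeffding's lemma gives $\langle h_\circ\rangle=\mathbb Ee^{-\beta B'}\le e^{-\beta rw+R/8}$.

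**Conclusion.** Fix a small $\varepsilon$. Apply Lemma 9(2) to each of the finitely many terms in the convex combination (17). We obtain (13) with
$$\Delta=(H_M-\log M-\gamma)+\theta+\sqrt{R\tau}+\tau\Bigl(\frac R8+\frac32+\log\frac1\tau\Bigr).$$
This does not depend on $\varepsilon$. It can be made arbitrarily small by choosing $M$ large, then $R$ large, then $\tau$ small, and then $\zeta$ small. Since $\beta\to0$ as $\varepsilon\to0$, (14) proves (8). ∎

### B.4 The exponent of the refined union bound

Consider (9) for the Naive Bayes list. Every list with error $p$ and similarities exactly $\eta$ gives the same value.

We have $\mathbb P(T_1\le\lceil np\rceil)\ge1/2$. A bound of at most $\delta<1/2$ therefore requires $m'<\lceil np\rceil$, and hence
$$(k-1)\,\mathbb P\bigl(T_1=\lceil np\rceil,\ T_2\le m\bigr)\le\delta.$$
The event $T_1=\lceil np\rceil$ has probability of order $n^{-1/2}$. Given this event, $T_2$ is a sum of two independent binomials. By the Gärtner–Ellis theorem [8], the displayed probability is $e^{-nI_1+o(n)}$, where
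$$I_1=\sup_{s\ge0}\bigl\{-s(p-\varepsilon)-\mathbb E\log\bigl(1-(1-e^{-s})\Theta\bigr)\bigr\},\qquad\Theta=\mathbb E[q_2\mid q_1]=x\,\mathbb E[W\mid q_1].$$

The supremum is attained at some finite $s>0$. Replacing $\Theta$ by $xW$ gives $L(p-\varepsilon,w)=I(p)$. Since $W$ is not a function of $q_1$, the strict form of Jensen's inequality gives $I_1<I(p)$.

Expanding at $s=0$ shows that, as $\varepsilon\to0$, we have $I(p)\sim\varepsilon^2/(2v)$ and $I_1\sim\varepsilon^2/(2\,\mathbb E[\Theta(1-\Theta)])$. Finally, $\mathbb E[\Theta(1-\Theta)]=p(1-p)(1-c^2)=v(1+c)$. ∎

### B.5 Proof of Corollary 8

We have
$$I(a)=\int_0^\varepsilon(\varepsilon-t)\Bigl[\frac1{a^*+t}+\frac1{a-t}\Bigr]dt.$$
For $t>0$, the derivative of the bracket in $a$ is
$$\frac{(a^*)^2}{a^2(a^*+t)^2}-\frac1{(a-t)^2}<0.$$
So $I$ is strictly decreasing. Both $p$ and $p^*=w-p$ are less than $1-p$, which gives the strict inequality in the corollary.

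Write $K(p,\delta)$ for the one-sided number. Complementing all queries turns $(p,\eta)$-lists into $(1-p,\eta)$-lists. Thus
$$\min\{K(p,\delta/2),\,K(1-p,\delta/2)\}\le K^\pm\le K(1-p,\delta),$$
and (6) gives the limit.

For Naive Bayes, condition on $|B-nw|\le n^{2/3}$, which has probability tending to one. The Chernoff bound shows that each model then deviates by $\varepsilon$ with probability at most
$$e^{-nL(p-\varepsilon,w)+o(n)}+e^{-nL(p+\varepsilon,w)+o(n)}.$$
The two exponents are $I(p)$ and $I(p^*)$. A union bound completes the proof. ∎

## C The ImageNet calculation

Let $\Phi$ be the standard normal distribution function. For an integer $0<t<Na$, Zubkov and Serov [19] prove
$$\mathbb P(\mathrm{Bin}(N,a)<t)\le\Phi\Bigl(-\sqrt{2N\,\mathrm{KL}(t/N\,\|\,a)}\Bigr).$$
We have $\mathrm{KL}(a'\|a)=\int_{a'}^a\frac{s-a'}{s(1-s)}\,ds$, and $1/(s(1-s))$ is convex. Jensen's inequality therefore gives
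$$\mathbb P(\mathrm{Bin}(N,a)<t)\le\Phi\Bigl(-\frac{Na-t}{\sqrt{N\xi(1-\xi)}}\Bigr),\qquad\xi=\frac{2a+t/N}3.\tag{18}$$

The parameters for the two directions are:

- optimistic errors: $w=0.244^2/0.169$, $x=0.169/0.244$, and $m=11700$;
- pessimistic errors: $w=0.756^2/0.681$, $x=0.681/0.756$, and $m=37300$.

Let $k=2\cdot10^7$. The table lists upper bounds $\phi_j\ge1-(1-k\pi(b_j))_+^2$ and $F_j\ge\mathbb P(B<b_j)$, obtained by evaluating (18) and rounding up. For example, in the optimistic direction $\pi(17372)\le\Phi(-5.416)<3.05\cdot10^{-8}$ and $\mathbb P(B<17372)\le\Phi(-2.269)<0.0117$.

| $j$ | $\phi_j$ | $b_j$ (optimistic) | $F_j$ | $b_j$ (pessimistic) | $F_j$ |
|---|---|---|---|---|---|
| 1 | 0.85 | 17372 | 0.0117 | 41781 | 0.0137 |
| 2 | 0.50 | 17384 | 0.0156 | 41790 | 0.0179 |
| 3 | 0.25 | 17396 | 0.0205 | 41800 | 0.0240 |
| 4 | 0.12 | 17408 | 0.0268 | 41809 | 0.0308 |
| 5 | 0.042 | 17424 | 0.0375 | 41821 | 0.0424 |
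| 6 | 0.011 | 17444 | 0.0555 | 41837 | 0.0630 |
| 7 | 0.0006 | 17484 | 0.112 | 41868 | 0.125 |

Put $\phi_0=1$. Since $\pi$ is nonincreasing, the right side of (4) is at most
$$\phi_7+\sum_{j=1}^7(\phi_{j-1}-\phi_j)F_j.$$
This is below $0.0223$ for optimistic errors and below $0.0255$ for pessimistic errors. The two-sided error probability is therefore below $0.048$.
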